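# On the Tail Decay Rate of Marginal Distributions: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-tail estimation recovers the tail of a model's loss distribution from the tails of the loss distributions conditioned on the training set. It rests on a theorem of Haxholli and Lorenzi. Under regularity conditions, the shape parameter of a marginal distribution equals the supremum of the conditional shape parameters if that supremum is positive, and is non-positive otherwise. We prove this theorem from the definition of a maximum domain of attraction, using one elementary lemma and treating all signs of the shape parameters together. The proof also gives a stronger result: the original uniformity assumption, called stable cross-tail variability, can be dropped.

## 1. Introduction

The average test loss of a model says little about how often very large losses occur. That information lies in the tail of the loss distribution, whose thickness Extreme Value Theory measures by a shape parameter $\xi$. Each training set produces its own loss distribution, and the overall distribution is a mixture of these. One therefore needs to know how $\xi$ behaves under mixing.

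Haxholli and Lorenzi (2023) showed that, under regularity conditions, the thickest conditional tails decide the matter. Their proof passes through seven intermediate statements. It compares tails in pairs, treats finite mixtures, then mixtures with positive parameters, then mixtures with parameters bounded above, and finally assembles these cases. It relies on Karamata's representation theorem, the characterizations of the three domains of attraction, and the Pickands–Balkema–de Haan theorem.

In this paper we use none of these results. We work with a single number, the limit of $-\log \bar F(x)/\log x$, and bound it from both sides by comparing tails with powers of $x$. The only outside tools are Fatou's lemma and the convergence of quantiles under weak convergence.

Section 2 reviews related work and fixes definitions. Section 3 states the theorem and its assumptions, and Section 4 presents our results. The proofs are in Appendix A, and Appendices B and C contain examples.

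## 2. Related Work and Background

We first credit the ideas on which the proof draws, and then recall the background it needs.

### 2.1 Tail Exponents and Mixtures

The closest work is Haxholli and Lorenzi (2023), which contains the only earlier proof of the theorem known to us. We refer throughout to its arXiv version. The use of Fatou's lemma to bound the marginal tail from below is theirs.

Logarithmic tail exponents are classical. See Daley and Goldie (2006), Cadena and Kratz (2014) and, for kernel mixtures, Li, Lin and Dunson (2019). For exactly Pareto conditionals, Yang (2025) shows that extreme observations concentrate where the conditional tail is thickest.

Our Lemma 4 is known. It goes back to Karamata and to de Haan (1970); see Cadena and Kratz (2014, Section 2.3). We prove it directly from the quantile ratio behind the estimator of Pickands (1975). The alternating decomposition in our last step is a variant of the classical gliding hump argument for uniform boundedness.

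### 2.2 Extreme Value Theory

For a distribution function $G$, write $\bar G=1-G$ and $G^{-1}(t)=\inf\{x:G(x)\ge t\}$ for $0<t<1$. Thus $G^{-1}(t)\le x$ if and only if $t\le G(x)$. We set $\xi^+=\max\{\xi,0\}$, $1/0=\infty$ and $-\log 0=\infty$.

**Definition 1.** We write $G\in MDA(\xi)$ if there are $a_n>0$ and $b_n\in\mathbb R$ such that $G^n(a_nx+b_n)$ converges weakly to the distribution function
$$H_\xi(x)=\exp\big(-(1+\xi x)^{-1/\xi}\big),\qquad 1+\xi x>0,$$
where $H_0(x)=\exp(-e^{-x})$.

We use one textbook fact: if distribution functions $G_n$ converge weakly to $H$, then $G_n^{-1}(t)\to H^{-1}(t)$ at every continuity point $t$ of $H^{-1}$ (van der Vaart, 1998, Lemma 21.2).

## 3. Setup and Problem Statement

This section lists the assumptions of Haxholli and Lorenzi and then states their theorem.

### 3.1 Preamble

Let $Z$ take values in a measurable set $A\subset\mathbb R^d$, with law $\mu$. For each $z\in A$ let $F_z\in MDA(\xi_z)$, with $z\mapsto F_z(x)$ measurable for every $x$. Put
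$$F(x)=\int_A F_z(x)\,\mu(dz),\qquad \xi_{\max}=\sup_{z\in A}\xi_z .$$
Haxholli and Lorenzi take $\mu$ to have a density, which we will not need. They make two standing assumptions in their Section 4.1. The first is that membership of a domain of attraction is hereditary.

**(H)** For every measurable $B\subset A$ with $\mu(B)>0$, the distribution $\mu(B)^{-1}\int_B F_z\,\mu(dz)$ belongs to some maximum domain of attraction.

Taking $B=A$ gives $F\in MDA(\xi_F)$ for some $\xi_F$. It makes no difference whether $B$ ranges over Borel sets or over their $\mu$-completion, since null sets do not affect the integral.

The second assumption is that the density is strictly positive on its domain. Their proof uses it in the following form.

**(S)** Every non-empty relatively open subset of $A$ has positive measure.

A positive density gives (S) when, for example, $A$ lies in the closure of its interior. For an arbitrary measurable $A$, positivity must be understood as (S), since otherwise the theorem is false (Example 2).

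They also impose a uniformity condition.

**Definition 2.** The family $\{F_z\}$ has *stable cross-tail variability* if for every $\delta>0$ there are $\gamma$ and $x_0$, independent of $z$, such that for all $x>x_0$,
$$\bar F_z(x)\le\gamma x^{\delta-1/\xi_z}\ \text{ if }\xi_z>0,\qquad \bar F_z(x)\le\gamma x^{\delta}\ \text{ if }\xi_z\le0 .$$

This is their definition, with the slowly varying factor $x^{1/\xi_z}\bar F_z(x)$ written out. Its second inequality holds for every family, because $\bar F_z\le 1$. Their dominated convergence argument and their Example 1 indicate that the following stronger condition is intended.

**(U)** Definition 2 holds with its second inequality replaced by $\bar F_z(x)\le\gamma x^{-1/\delta}$.

Our proof covers both readings.

### 3.2 Problem Statement

The result to be proved is the final theorem of their Section 4.1.

**Theorem 3 (Haxholli and Lorenzi).** *Assume (H) and (S). Suppose that $z\mapsto\xi_z$ is continuous and that $\{F_z\}$ has stable cross-tail variability. If $\xi_{\max}>0$, then $\xi_F=\xi_{\max}$. If $\xi_{\max}\le0$, then $\xi_F\le0$.*

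Together, the two conclusions say that $\xi_F^+=\xi_{\max}^+$.

## 4. Theoretical Results

We state one lemma and one theorem, both proved in Appendix A, and deduce Theorem 3 from them.

### 4.1 Tails of marginal distributions

The lemma reads $\xi^+$ off the survival function by the same formula in all three domains of attraction.

**Lemma 4.** *Let $G\in MDA(\xi)$ and $\alpha=1/\xi^+\in(0,\infty]$. Then $-\log\bar G(x)/\log x\to\alpha$ as $x\to\infty$. Consequently, for $p>0$,*
$$\lim_{x\to\infty}x^p\bar G(x)=\begin{cases}0&\text{if }p<\alpha,\\ \infty&\text{if }p>\alpha.\end{cases}\tag{1}$$

We call $\alpha$ the *exponent* of $G$. Taking the limit along the integers shows that $z\mapsto\xi_z^+$ is measurable.

The theorem needs only one of (H) and (U). It needs neither continuity nor (S).

**Theorem 5.** *Suppose that $F\in MDA(\xi_F)$ and that at least one of (H) and (U) holds. Then*
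$$\xi_F^+=\operatorname*{ess\,sup}_{z\in A}\ \xi_z^+ ,$$
*where the essential supremum is taken with respect to $\mu$.*

Continuity and (S) serve only to turn the essential supremum into a supremum.

**Corollary 6.** *Theorem 3 holds, even without stable cross-tail variability.*

**Proof.** For every $c<\xi_{\max}^+$, the set $\{z:\xi_z^+>c\}$ is non-empty and relatively open, so it has positive measure by (S). Hence $\operatorname{ess\,sup}\xi_z^+=\xi_{\max}^+$. Theorem 5 under (H) now gives $\xi_F^+=\xi_{\max}^+$. ∎

### 4.2 The role of the regularity conditions

By Fatou's lemma, the marginal tail is at least as thick as the conditional tails on any set of positive measure. Regularity is needed only to stop mixing from creating a thicker tail.

Under (U), this amounts to integrating one inequality. So for the intended reading of Theorem 3, Steps 1 and 2 in Appendix A suffice.

Step 3 replaces Step 2 when no uniformity is assumed. It splits $A$ into two sets, each of which satisfies the required tail bound along a sequence of points. By (H) and Lemma 4, a bound along a sequence already controls the exponent.

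## 5. Conclusion

The theorem behind cross-tail estimation follows from the existence of the logarithmic tail exponent and two comparisons with powers of $x$. Its two regularity conditions turn out to be alternatives. Under (H), no uniformity is required. Under (U), the only mixture that must be assumed to lie in a domain of attraction is the marginal itself.

## Appendix A: Proofs

### Proof of Lemma 4

Put $u_k=G^{-1}(\exp(-2^{-k}))$ and $d_k=u_{k+1}-u_k\ge0$. The $t$-quantile of $G^n(a_nx+b_n)$ is $(G^{-1}(t^{1/n})-b_n)/a_n$. With $n=2^k$ and $t=\exp(-2^{-j})$, convergence of quantiles gives
$$\frac{u_{k+j}-b_{2^k}}{a_{2^k}}\longrightarrow\frac{2^{j\xi}-1}{\xi}\qquad(k\to\infty;\ j=0,1,2),$$
where the limit means $j$ if $\xi=0$. Taking differences, we see that $d_k>0$ for large $k$ and that $d_{k+1}/d_k\to2^\xi$. Hence $d_k=2^{k\xi+o(k)}$.

If $(u_k)$ is bounded, then $\xi\le0$ and $\bar G(x)=0$ for $x\ge\sup_k u_k$. The limit in the lemma is then $\infty=\alpha$.

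Otherwise $u_k\to\infty$, which forces $\xi\ge0$. Summing the increments gives $u_k=2^{k\xi+o(k)}$, since $d_{k-1}\le u_k=O(2^{k(\xi+\varepsilon)})$ for large $k$ and every $\varepsilon>0$. For $u_k\le x<u_{k+1}$ we have
$$\exp(-2^{-k})\le G(x)<\exp(-2^{-k-1}),$$
so $2^{-k-2}\le\bar G(x)\le2^{-k}$. Thus, as $x\to\infty$,
$$-\log_2\bar G(x)=k+O(1),\qquad 0<\log_2x=k\xi+o(k),$$
and the quotient tends to $1/\xi=\alpha$.

Finally, (1) follows by writing $x^p\bar G(x)=x^{\,p+\log\bar G(x)/\log x}$. ∎

### Proof of Theorem 5

Let $\alpha_z=1/\xi_z^+$, $\alpha_F=1/\xi_F^+$ and $\alpha_*=\operatorname{ess\,inf}\alpha_z$. We must show that $\alpha_F=\alpha_*$.

**Step 1: $\alpha_F\le\alpha_*$.** Let $p>\alpha_*$. By (1), $n^p\bar F_z(n)\to\infty$ on the set $\{\alpha_z<p\}$, which has positive measure. Fatou's lemma gives
$$n^p\bar F(n)=\int_A n^p\bar F_z(n)\,\mu(dz)\longrightarrow\infty,$$
so $\alpha_F\le p$ by (1).

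**Step 2: $\alpha_F\ge\alpha_*$ under (U).** Let $0<p<\alpha_*$. Choose $\delta>0$ with $p+\delta<\alpha_*$ and $p<1/\delta$. By (U), $\bar F_z(x)\le\gamma x^{-p}$ for almost every $z$ and all $x>\max\{x_0,1\}$. Integrating gives the same bound for $\bar F(x)$, so $\alpha_F\ge p$ by (1).

**Step 3: $\alpha_F\ge\alpha_*$ under (H).** Let $0<q<p<\alpha_*$, and write $T_D(x)=\int_D\bar F_z(x)\,\mu(dz)$. The measurable sets
$$E_m=\{z:\ \bar F_z(n)\le n^{-p}\text{ for all integers }n\ge m\}$$
increase with $m$, and $\mu(E_m)\to1$ by (1). We can therefore choose integers $1\le n_1<n_2<\cdots$ with $\mu(A\setminus E_{n_{k+1}})\le n_k^{-p}$. The sets $S_k=E_{n_{k+1}}\setminus E_{n_k}$ are disjoint, and
$$T_{A\setminus S_k}(n_k)\le T_{E_{n_k}}(n_k)+\mu(A\setminus E_{n_{k+1}})\le2n_k^{-p}.\tag{2}$$

Let $B=S_2\cup S_4\cup\cdots$, and let $D$ be either $B$ or $A\setminus B$. Then $D$ is disjoint from $S_k$ for all odd $k$ or for all even $k$. By (2), $n_k^pT_D(n_k)\le2$ for infinitely many $k$.

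If $\mu(D)>0$, then by (H), Lemma 4 applies to the survival function $T_D/\mu(D)$. Its exponent is at least $p$ by the second case of (1), so $x^qT_D(x)\to0$ by the first case. If $\mu(D)=0$, the same limit is trivial. Hence
$$x^q\bar F(x)=x^qT_B(x)+x^qT_{A\setminus B}(x)\longrightarrow0,$$
and $\alpha_F\ge q$ by (1). Letting $q\uparrow\alpha_*$ completes the proof. ∎

## Appendix B: Examples where a hypothesis fails

In the examples we use that $x\bar G(x)\to c\in(0,\infty)$ implies $G\in MDA(1)$, because then $G^n(cnx)\to e^{-1/x}$ for $x>0$.

**Example 1** (from Haxholli and Lorenzi, 2023, Appendix B). Let $Z$ be uniform on $(0,1)$ and let $\bar F_z(x)=e^{-zx}$ for $x\ge0$. Every $\xi_z$ is $0$, and Definition 2 holds. However, $\bar F(x)=(1-e^{-x})/x$, so $\xi_F=1$. Thus (H) and (U) cannot both be omitted from Theorem 5, and (U) cannot be weakened there to Definition 2.

**Example 2.** Let $A=[0,1]\cup\{2\}$, with density $1$ on $A$. For $x\ge1$, let $\bar F_z(x)=x^{-1}$ if $z\le1$, and let $\bar F_2(x)=x^{-1/2}$. The density is positive, $\xi_z$ is continuous on $A$, and both (H) and (U) hold. Yet $\xi_F=1$ and $\xi_{\max}=2$. Hence Theorem 3 requires positivity in the sense of (S). Theorem 5 gives the correct value here.

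## Appendix C: An example covered only by the stronger theorem

**Example 3.** Let $Z$ have density $e^{1-z}$ on $(1,\infty)$, and let $\bar F_z(x)=\min\{1,z/x\}$ for $x>0$, so that every $\xi_z$ is $1$. If $\mu(B)>0$, monotone convergence gives
$$x\int_B\bar F_z(x)\,\mu(dz)\longrightarrow\int_Bz\,\mu(dz)\in(0,\infty).$$
So (H) holds and Corollary 6 applies. Stable cross-tail variability fails: with $\delta=1/2$ and $x=z$, it would require $1\le\gamma z^{-1/2}$ for all large $z$.
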